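# A Tight Certificate for the Disjoint Row-Sparse plus Low-Rank Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szolnoky's D-SLR decomposition keeps some rows of a matrix exactly and fits the others at low rank. A solution is judged by its score, the squared error plus a price per parameter, and is certified by a lower bound on the best score. That bound is always valid, but nothing guarantees that it is close. We determine how close an efficient bound can be. For every matrix we compute a floor on the error at every rank and row count, and a list of solutions that comes within a factor $e/(e-1)\approx1.582$ of the resulting bound at every price. Up to an arbitrarily small additive term, the factor applies only to the parameter count and not to the error. For a single price, $n$ SVDs of an $n$-row matrix suffice to certify the same ratio on the score. Under the Unique Games Conjecture, any smaller constant is NP-hard to achieve, both for solutions and for certificates.

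## 1 Introduction

A few badly fitting rows can force the truncated SVD of $W\in\mathbb R^{n\times m}$ to a high rank. D-SLR [1] avoids this by storing a set $K$ of rows verbatim and fitting the rest at rank $r$. With error $E$, parameter count $C$ and price $\lambda$, it seeks

$$\min_{r,K}\ Q(r,K),\qquad Q(r,K)=E(r,K)+\lambda C(r,|K|).\tag{1}$$

The main guarantee of [1] is a score certificate. A floor on the error at each rank and row count gives a number $q_{\max}$, and no rival improves on the returned score $\hat q$ by more than $q_{\max}$ [1, Theorems 5 and 6]. The gap was usually small in the experiments of [1], but no bound on it was proved. With the universal floor of [1], it can be almost all of $\hat q$ even when the returned solution is optimal (Proposition 1).

We make three contributions.

1. **A certificate that is always close.** We construct a floor and solutions with $q_{\max}\le\lambda C/e\le\hat q/e$, up to an arbitrarily small additive term, for every matrix and all prices at once (Theorem 4). The best ratio for (1) that we know from earlier work is $O(\log n)$. The same floor brackets the best error under a hard parameter limit (Theorem 5).

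2. **A direct algorithm for one price.** A peeling procedure with no tuning constants certifies $q_{\max}\le\hat q/e$ using at most $n$ SVDs (Theorem 6).

3. **The constant is optimal.** Under the Unique Games Conjecture, it is NP-hard to find or to certify the best score within any constant factor below $e/(e-1)$ (Theorem 7 and Corollary 8).

Taking the maximum of our floors and those of [1] preserves every guarantee, so the combined certificate is never weaker than the original. Our results are worst-case theorems, and we report no experiments. Both algorithms cost more than the three SVDs of [1].

## 2 Related work

**Low-rank approximation with outliers.** At a fixed rank $r$ and row count $k$, the problem is known as PCA with outliers. The closest earlier algorithm is that of Bhaskara and Kumar [2, Theorem 2]. It is randomised, and reaches $1+\varepsilon$ times the best error with $(1+\delta)k$ removed rows and rank $O(r\varepsilon^{-6}(\log(n/k)+1/\delta))$. Running it at every $(r,k)$ approximates (1) within $O(\log n)$. Deshpande and Pratap [3] avoid the extra rows under an assumption on the data. Fomin et al. [4] solve the problem exactly with $n^{O(m^2)}$ SVDs. The lower bounds in [2, 4, 5] constrain the rank or the row count separately, whereas (1) lets one be traded for the other.

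**Optimality certificates.** We build on the certificate of [1], which accepts any valid floor. Bertsimas et al. [6] certify entrywise sparse plus low-rank fits by branch-and-bound.

**Rounding and hardness techniques.** Thresholding a fractional solution goes back to Lin and Vitter [7]. Drawing the threshold at random is a standard device for prize-collecting problems, due to Goemans [8, Section 5.7]. We use the ellipsoid method in the round-or-cut manner of [9]. Peeling combines primal-dual growth with penalties [10] and the removal of high-leverage points [11]. Our reduction uses biased long codes and Russo's formula as in [12, 13]. Rows at widely separated scales appear in [4], and our staircase of levels resembles the triangular instance of [14].

Table 1 compares the guarantees.

*Table 1. Worst-case guarantees for the score (1).*

| Method | Certificate | Worst-case ratio | Work |
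|---|---|---|---|
| Universal floor [1] | yes | unbounded | one SVD |
| Split floor [1] | yes | none proved | about one SVD per partition |
| Iterative sampling [2] | no | $O(\log n)$ | randomised polynomial |
| Enumeration [4] | exact | $1$ | $n^{O(m^2)}$ SVDs |
| **Peeling (one price)** | **yes** | $e/(e-1)$ | at most $n$ SVDs |
| **Cut floor (all prices)** | **yes** | $e/(e-1)$, on the cost only | polynomial |

## 3 Problem formulation

**Notation.** We follow [1]. The rows of $W$ are $w_1,\dots,w_n$, and $W_B$ is the submatrix on a row set $B$. Put

$$N=n+m,\qquad \gamma=1-1/e,\qquad T(X;r)=\sum_{j>r}\sigma_j(X)^2.$$

By Eckart–Young, $T(X;r)$ is the least total squared distance from the rows of $X$ to a subspace of dimension at most $r$. We extend it to real $r\ge0$ by linear interpolation. Let $R(k)$ be the sum of the $k$ largest values of $\|w_i\|^2$.

**Descriptions and cost.** A *description* $y=(r,K)$ has $0\le r\le\min\{n,m\}$, *shape* $s=(r,k)$ with $k=|K|$, and error $E(y)=T(W_{[n]\setminus K};r)$. Its cost is $nm$ if $k=n$, and otherwise

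$$C(r,k)=km+r(N-k)=rN+k(m-r).$$

The right-hand side is an upper bound on the cost when $k=n$ too. We write $C(y)$ for the cost of the shape of $y$. The *frontier* $F(c)$ is the least error among descriptions of cost at most $c$.

**Floors.** A *floor* is a function $\underline E$ on shapes with $E(r,K)\ge\underline E(r,|K|)$ for every description. For a returned description of score $\hat q$, it certifies

$$\hat q-\min_yQ(y)\ \le\ q_{\max}:=\hat q-\min_s\bigl[\underline E(s)+\lambda C(s)\bigr].$$

The universal floor of [1] is $\max\{T(W;r+k),\,T(W;r)-R(k),\,0\}$. The split floor applies it to blocks of rows, which [1] chooses heuristically.

**Proposition 1 (The universal floor can be arbitrarily loose).** *For each $m\ge2$ there is an $m^2\times m$ matrix on which, at $\lambda=1$, the best score is at least $3m^3/4$ and the universal floor certifies at most $2m^2$.*

**Problem.** How small can an efficient algorithm make $q_{\max}/\hat q$ on every matrix? Section 4 gives the inequalities we need. Section 5 turns them into a floor, Section 6 gives the direct algorithm, and Section 7 gives the matching hardness. All proofs are in the appendix. We count arithmetic operations and SVDs as in [1], and Appendix D treats finite precision.

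## 4 Clipped cuts valid for any matrix

Large entries can make both terms of the universal floor useless. We therefore shrink the matrix before bounding its error. Multiplying on the right by a contraction cannot move a row further from a subspace, provided the subspace is mapped along with it.

Encode a description as a *point* $(x,\rho)\in\mathbb R^{2n}$. A stored row has $x_i=\rho_i=0$. An unstored row has $x_i=1$, and $\rho_i$ is its squared distance to the fitted subspace. Then $\sum_i\rho_i=E$ and $\sum_i(1-x_i)=k$.

**Lemma 2 (Cut).** *Let $z\in\mathbb R^n_{\ge0}$, let $H\in\mathbb R^{m\times m}$ have $\|H\|_2\le1$, and let $a\ge\|\operatorname{diag}(z)^{1/2}WH\|_2^2$. The point of every description of rank $r$ satisfies*

$$\sum_i z_ix_i\|w_iH\|^2\ \le\ \sum_i z_i\rho_i+ar.\tag{2}$$

We call the linear inequality (2) a *cut*. Our contractions all have one form. Let $v_1,\dots,v_m$ be a full orthonormal basis of right singular vectors of a matrix $X$. The *clip of $X$ at level $a>0$* is

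$$H=\sum_j\min\{1,\sqrt a/\sigma_j(X)\}\,v_jv_j^\top,$$

with coefficient $1$ when $\sigma_j(X)=0$. The squared singular values of $XH$ are $\min\{\sigma_j(X)^2,a\}$.

Both terms of the universal floor come from cuts with all $z_i=1$. Clipping $W$ at $\sigma_{r+k+1}^2$ and using $\|w_iH\|^2\le a$ gives $T(W;r+k)$. Clipping at $\sigma_{r+1}^2$ and using $\|w_iH\|\le\|w_i\|$ gives $T(W;r)-R(k)$.

With non-uniform weights, cuts also control fractional points. If rows are each unstored to extent at least $\tau$, then rank $r/\tau$ is enough to fit them in full.

**Lemma 3 (Threshold test).** *Let $x\in[0,1]^n$, $\rho\ge0$, $\tau\in(0,1]$ and $B\subseteq\{i:x_i\ge\tau\}$. Either*

$$T(W_B;r/\tau)\ \le\ \sum_{i\in B}\rho_i/x_i,\tag{3}$$

*or one SVD produces a cut that $(x,\rho)$ violates.*

## 5 A certificate within $e/(e-1)$ on every matrix

At each shape we minimise $\sum_i\rho_i$ over fractional points, adding a cut whenever a threshold test fails. The value of the resulting linear program is a floor, since every description of that shape is feasible.

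A point that passes the tests can be rounded. Draw $\tau$ uniformly from $[1/e,1]$, store the rows with $x_i<\tau$, and use rank $r/\tau$. On average, the rank and the row count each grow by at most $1/\gamma$. Row $i$ stays unstored with probability at most $x_i$, which cancels the division by $x_i$ in (3). So the mean error does not grow at all.

**Theorem 4 (Tight score certificate).** *Given any $W$ and $\varepsilon\in(0,1)$, a deterministic algorithm computes a function $E^\sharp$ on shapes and a list $\mathcal Y$ of descriptions, in time polynomial in $n$, $m$ and $\log(1/\varepsilon)$. They have the following properties.*

1. *$E^\sharp$ is a floor.*
2. *For each shape $s$ there is a distribution on $\mathcal Y$ with mean error at most $E^\sharp(s)+\varepsilon\|W\|_F^2$ and mean cost at most $\frac{e}{e-1}C(s)$.*
3. *For any $\lambda>0$, let $\hat y$ minimise $E+\gamma\lambda C$ over $\mathcal Y$. Then*
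$$E(\hat y)+\gamma\lambda C(\hat y)\ \le\ \min_s\bigl[E^\sharp(s)+\lambda C(s)\bigr]+\varepsilon\|W\|_F^2.$$
*Hence $\hat y$ is certified with $q_{\max}\le\lambda C(\hat y)/e+\varepsilon\|W\|_F^2$.*

Neither the floor nor the list depends on the price. In particular, item 3 covers the data-dependent EBIC price used in [1].

Item 2 mixes several descriptions, whereas a hard parameter limit asks for a single one. Let $F^\sharp(c)=\min\{E^\sharp(s):C(s)\le c\}$, and let $F_{\mathcal Y}(c)$ be the least error in $\mathcal Y$ at cost at most $c$. Then $F^\sharp\le F\le F_{\mathcal Y}$, and the reverse comparison holds after enlarging the limit.

**Theorem 5 (Frontier certificate).** *The output of Theorem 4 also satisfies, for every $c\ge0$,*

$$F_{\mathcal Y}\Bigl(\tfrac{e}{e-1}\,c+N\Bigr)\le e\,\bigl(F^\sharp(c)+\varepsilon\|W\|_F^2\bigr),\tag{4}$$

$$F_{\mathcal Y}\Bigl(\bigl(1+\tfrac1{\sqrt2}\bigr)c+N+m\Bigr)\le F^\sharp(c)+\varepsilon\|W\|_F^2.\tag{5}$$

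The terms $N$ and $m$ pay for rounding up by one rank and one row.

## 6 The peeling algorithm

When the price is known, no linear program is needed. We charge each row for its share of the current fit, and store it once its accumulated charge reaches $\lambda m$.

**Step 1. Start.** Let $B$ contain every row. Give each row load $0$, and set a clock $t$ to $0$.

**Step 2. Fit.** Put $k=n-|B|$ and $a=\lambda(N-k)$. Record the description that stores the rows outside $B$ and has rank $\#\{j:\sigma_j(W_B)^2>a\}$. If $W_B$ is empty or zero, go to Step 4.

**Step 3. Peel.** Let $H$ be the clip of $W_B$ at level $a$. Run the clock, raising the load of each $i\in B$ at rate $\|w_iH\|^2$, until some load reaches $\lambda m$. Remove the rows that have reached it from $B$, and return to Step 2.

**Step 4. Pick.** Return the recorded description of lowest score $\hat q$.

Let $\Phi(t)$ be the total load of all rows at time $t$, and let $k(t)$ and $a(t)$ be the values then in use. All three stay constant after the algorithm stops. Set $E^{\rm peel}(m,k)=0$, and for $r<m$ set

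$$E^{\rm peel}(r,k)=\max\Bigl\{0,\ \frac1t\Bigl(\Phi(t)-\lambda mk-r\int_0^ta(u)\,du\Bigr)\Bigr\},\qquad t=\frac m{m-r}.\tag{6}$$

**Theorem 6 (Peeling certificate).** *For every $W$ and $\lambda>0$, peeling uses at most $n$ SVDs, $E^{\rm peel}$ is a floor, and*

$$\gamma\hat q\ \le\ \min_s\bigl[E^{\rm peel}(s)+\lambda C(s)\bigr]\ \le\ \min_yQ(y)\ \le\ \hat q.$$

The first recorded description is the best truncated SVD, so peeling never scores worse than it.

## 7 The constant cannot be improved

The hard matrices have rows arranged in levels $\theta\in[1/e,1]$. Level $\theta$ needs rank $d/\theta$ to be fitted in full. Storing all levels below $\theta$ costs as much as $ed-d/\theta$ ranks. So a solution that treats each level as a whole pays $ed$ ranks, wherever it draws the line.

We hide one $d$-dimensional subspace that is close to a share $\theta$ of the rows at each level $\theta$. A solution that finds it pays only

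$$d+d\int_{1/e}^1\frac{1-\theta}{\theta^2}\,d\theta=(e-1)d.$$

The reduction makes such a subspace encode a solution of a unique game [15]. Its main ingredient is a set of vectors at widely separated scales, which lets all levels share the same $d$ dimensions.

**Theorem 7 (Hardness of the frontier).** *Assume the Unique Games Conjecture and fix $\varepsilon>0$. Given an integer matrix $W$ and a limit $c$ with $N/\varepsilon\le c\le nm$, it is NP-hard to distinguish*

$$F\bigl((\gamma+\varepsilon)c\bigr)\le2^{-nm}\qquad\text{from}\qquad F(c)\ge2^{nm}.$$

**Corollary 8 (Optimality).** *Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, and fix $1\le\beta<e/(e-1)$. No polynomial-time algorithm can do any one of the following on all inputs.*

1. *Return a description with score at most $\beta\min Q$.*
2. *Return a number between $\beta^{-1}\min Q$ and $\min Q$.*
3. *Achieve (4) with $\beta$ in place of $e/(e-1)$, whatever constant replaces the factor $e$ on the error.*

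A proof of the conjecture has been announced [16]. We have not verified it, so we keep the conjecture as a hypothesis. Theorems 4–6 are unconditional.

## 8 Conclusion

The D-SLR score can be certified within $e/(e-1)$ on every matrix, and under the Unique Games Conjecture this is the exact limit of efficient certification. The same constant is the least enlargement of a parameter limit at which the error can be approximated within a constant factor.

Two questions remain. If a single description must match the best error under a hard limit, we only locate the required enlargement between $1.58$ and $1.71$. We also do not know how far below $n$ the number of SVDs can go.

# Supplementary Materials

## A Proof of Proposition 1

Take $m$ copies of each standard basis vector of $\mathbb R^m$, scale all rows by $m^2$, and scale one row by a further $m$. Then $T(W;m)=0$ and $T(W;1)<m^6\le R(m-1)$. So the universal floor vanishes at the shape $(1,m-1)$, which costs $2m^2-m+1$.

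Every $W_B$ has orthogonal columns, each of squared norm $0$ or at least $m^4$. A non-zero error is therefore at least $m^4$. Zero error at rank $r$ requires $k\ge m(m-r)$. The cost is then $m^3$ if $k=n$, and otherwise at least $rm^2+m(m-r)^2\ge3m^3/4$. ∎

## B Proof of Lemma 2

Let $V$ be the fitted subspace, and let $P$ be the orthogonal projector onto $VH=\{vH:v\in V\}$. It has rank at most $r$. For an unstored row,

$$\|w_iH\|^2=\operatorname{dist}(w_iH,VH)^2+\|w_iHP\|^2\le\rho_i+\|w_iHP\|^2,$$

because $H$ is a contraction. Multiply by $z_i$ and sum over the unstored rows. The last terms add up to at most $\|\operatorname{diag}(z)^{1/2}WHP\|_F^2\le ar$. ∎

## C Proof of Lemma 3

Write $r/\tau=p+\theta$ with $p$ an integer and $0\le\theta<1$. Suppose (3) fails. Then $\operatorname{rank}(W_B)>p$.

Set $z_i=1/x_i$ on $B$ and $z_i=0$ elsewhere. The matrix $X=\operatorname{diag}(z)^{1/2}W$ has the same rank as $W_B$, so $a=\sigma_{p+1}(X)^2$ is positive. Let $H$ be the clip of $X$ at level $a$, with singular vectors $v_j$. The left side of the cut given by $(z,H,a)$ is

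$$\|W_BH\|_F^2=\sum_j\|W_BHv_j\|^2.$$

For $j\le p+1$, the bound $z_i\le1/\tau$ gives $\|W_BHv_j\|^2\ge\tau\|XHv_j\|^2=\tau a$. For $j\ge p+1$ we have $Hv_j=v_j$. At $j=p+1$, use the first fact with weight $\theta$ and the second with weight $1-\theta$. Then

$$\begin{aligned}\|W_BH\|_F^2&\ge(p+\theta)\tau a+(1-\theta)\sum_{j>p}\|W_Bv_j\|^2+\theta\sum_{j>p+1}\|W_Bv_j\|^2\\&\ge ar+(1-\theta)\,T(W_B;p)+\theta\,T(W_B;p+1)\\&=ar+T(W_B;r/\tau).\end{aligned}$$

The second step is Eckart–Young. The right side of the cut is $ar+\sum_{i\in B}\rho_i/x_i$. So the cut is violated by at least the margin by which (3) fails. ∎

## D Proof of Theorem 4

The case $W=0$ is trivial, so scale to $\|W\|_F=1$. Put $E^\sharp(r,0)=T(W;r)$ and $E^\sharp(r,n)=0$, and add the descriptions of these shapes to $\mathcal Y$. They attain their floors. Now fix a shape $(r,k)$ with $1\le k<n$, and let

$$\mathcal D=\Bigl\{(x,\rho)\in[0,1]^n\times[0,2]^n:\ \sum_i(1-x_i)\le k\Bigr\}.$$

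**Tests.** For a point of $\mathcal D$, let $B_\tau=\{i:x_i\ge\tau\}$. Obtain $B'_\tau$ from $B_\tau$ by deleting the $\lceil\sum_{i\in B_\tau}(1-x_i)\rceil$ rows with the largest $\rho_i/x_i$, breaking ties by index. The sets $B'_\tau$ are needed only for Theorem 5.

Call the point *roundable* if (3) holds for both $B_\tau$ and $B'_\tau$ at every $\tau\in[1/3,1]$. It suffices to test the values $\tau=x_i\ge1/3$. Indeed, if $B_\tau$ is non-empty, raising $\tau$ to $\min_{i\in B_\tau}x_i$ changes neither set and can only increase the left side of (3).

**The floor.** Run the ellipsoid method from a ball of radius $O(\sqrt n)$ containing $\mathcal D$. At each centre $(x,\rho)$, choose the next half-space as follows.

- If the centre is outside $\mathcal D$, use a violated constraint of $\mathcal D$.
- Otherwise, if a test fails, use the cut from Lemma 3 and add it to a pool.
- Otherwise record the centre, which is roundable, and use $\{(x',\rho'):\sum_i\rho'_i\le\sum_i\rho_i\}$.

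Put $\delta=\varepsilon/(2n)$, and stop when the volume is below $(\delta^2/n)^n$. This takes $O(n^2\log(n/\varepsilon))$ steps [18].

Define $E^\sharp(r,k)$ as the minimum of $\sum_i\rho_i$ over the points of $\mathcal D$ that satisfy the pooled cuts. This is a linear program of polynomial size. By Lemma 2, the point of every description of shape $(r,k)$ is feasible. This proves item 1, and shows $E^\sharp(r,k)\le1$.

**A roundable point near the floor.** Let $(x^*,\rho^*)$ solve the linear program. Consider the box of points with

$$x\in(1-\delta)x^*+\delta\,[1-1/n,\,1]^n,\qquad \rho\in\rho^*+[\delta,2\delta]^n.$$

It lies in $\mathcal D$, since $k\ge1$ and $\rho_i^*\le1$. On the box, every cut has

$$x_i\|w_iH\|^2-\rho_i\le x_i^*\|w_iH\|^2-\rho_i^*\quad\text{for all }i,$$

because $x_i\le x_i^*+\delta$ and $\|w_iH\|\le1$. So the whole box satisfies the pooled cuts.

The box has volume $(\delta^2/n)^n$, so some step excluded one of its points. Only a step of the third kind can have done so. The centre $(x,\rho)$ recorded at that step satisfies

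$$\sum_i\rho_i\le\sum_i\rho^*_i+2n\delta=E^\sharp(r,k)+\varepsilon.\tag{7}$$

Fix the recorded point of least $\sum_i\rho_i$. Add to $\mathcal Y$ every description whose unstored set is one of its sets $B_\tau$ or $B'_\tau$. There are polynomially many.

**Item 2.** Draw $\tau$ uniformly from $[1/e,1]$. Then

$$\mathbb E\,\frac1\tau=\frac1\gamma,\qquad \Pr[i\notin B_\tau]\le\frac{1-x_i}\gamma,\qquad \Pr[i\in B_\tau]=\frac{\max\{x_i-1/e,0\}}{\gamma}\le x_i.$$

Store the $k'$ rows outside $B_\tau$. Round $r/\tau$ at random to an adjacent integer $r'$, preserving its mean. Note that $r'\ge r$. Use rank $\min\{r',n,m\}$, which has the same error as rank $r'$.

Given $\tau$, the mean error is $T(W_{B_\tau};r/\tau)$. By (3) and (7), the overall mean error is at most

$$\sum_{i:\,x_i>0}\Pr[i\in B_\tau]\,\frac{\rho_i}{x_i}\le\sum_i\rho_i\le E^\sharp(r,k)+\varepsilon.$$

The rank used lies between $r$ and $r'$, so the cost is at most

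$$r'N+k'(m-r).\tag{8}$$

The mean of (8) is at most $(rN+k(m-r))/\gamma=C(r,k)/\gamma$.

**Item 3.** By item 2, for each shape $s$ some $y\in\mathcal Y$ has $E(y)+\gamma\lambda C(y)\le E^\sharp(s)+\lambda C(s)+\varepsilon$. Minimise over $s$. The bound on $q_{\max}$ follows from $Q=(E+\gamma\lambda C)+\lambda C/e$. ∎

**Finite precision.** On rational input the algorithm also runs in polynomial bit complexity. Scale so that $1/2\le\|W\|_F\le1$. Evaluate each test accurately enough to conclude either that it holds up to $2\varepsilon$, in which case we accept it, or that it fails by at least $\varepsilon$.

In the second case, the cut of Appendix C is violated by at least $\varepsilon$. It has $1\le z_i\le3$ on $B$ and $a\ge\varepsilon/m$. In this range the clip is a Lipschitz function of $X^\top X$ and $a$, with constant polynomial in $m/\varepsilon$. So we can compute a nearby rational contraction and a rational bound slightly above $a$. By Lemma 2 these give an exactly valid cut, and it is still violated. The rounded ellipsoid method of [18] then applies, and $\varepsilon$ changes only by a constant factor.

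## E Proof of Theorem 5

Let $(r,k)$ attain $F^\sharp(c)$. If $k\in\{0,n\}$, the list attains this floor at cost at most $c$. Otherwise use the point $(x,\rho)$ fixed in Appendix D.

For (4), the averaging in Appendix D gives some $\tau\in[1/e,1]$ with

$$rN/\tau+(n-|B_\tau|)(m-r)\le c/\gamma.$$

Fit $B_\tau$ at rank $\lceil r/\tau\rceil$, capped as before. By (8) the cost is at most $c/\gamma+N$. By (3) the error is at most $e\sum_i\rho_i$. Now apply (7).

For (5), fit $B'_\tau$ at rank $\lceil r/\tau\rceil$ instead. The deleted rows have the largest ratios $\rho_i/x_i$. The weights $1-x_i$ on $B_\tau$ lie in $[0,1]$ and sum to at most the number of deleted rows. So the deleted ratios total at least $\sum_{i\in B_\tau}(1-x_i)\rho_i/x_i$. By (3), the error is at most

$$\sum_{i\in B'_\tau}\frac{\rho_i}{x_i}\le\sum_{i\in B_\tau}\rho_i\le\sum_i\rho_i\qquad\text{for every }\tau\in[1/3,1].$$

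The number of stored rows is

$$k'\le1+\sum_i(1-x_i)+\sum_{i:\,x_i<\tau}x_i.$$

Draw $1/\tau$ uniformly from $[1,1+\sqrt2]$. Its mean is $1+1/\sqrt2$, and $x_i\Pr[x_i<\tau]\le(1-x_i)/\sqrt2$. Hence $\mathbb E\,k'\le1+(1+1/\sqrt2)k$. By (8), some $\tau$ gives cost at most $(1+1/\sqrt2)c+N+m$. Again apply (7). ∎

## F Proof of Theorem 6

If $W_B\ne0$, some load grows at a positive rate. So each pass through Step 3 removes a row, and at most $n$ SVDs are computed.

**Validity.** Fix a description $(r,K)$ with $|K|=k$. Apply Lemma 2 at time $u$, with $z$ the indicator of the current set $B$. It says that the total load outside $K$ grows at rate at most $E(r,K)+r\,a(u)$. This also holds after the algorithm stops. The rows in $K$ carry load at most $\lambda mk$ in total. Therefore, for every $t>0$,

$$\Phi(t)-\lambda mk\le t\,E(r,K)+r\int_0^ta(u)\,du.$$

So (6) is a floor.

**Growth.** The description in use at time $t$ has score

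$$\lambda m\,k(t)+\sum_j\min\{\sigma_j(W_B)^2,a(t)\}=\lambda m\,k(t)+\Phi'(t),$$

except at finitely many times, and this score is at least $\hat q$. Each removed row has load $\lambda m$, so $\lambda m\,k(t)\le\Phi(t)$. Hence $\Phi'+\Phi\ge\hat q$. Put $\Psi(t)=\lambda m\int_0^tk(u)\,du$. Integrating the two inequalities gives

$$\Phi(t)\ge\hat q\,(1-e^{-t}),\qquad \Phi(t)+\Psi(t)\ge\hat q\,t.\tag{9}$$

**The ratio.** The last recorded score is at most $\lambda nm$. So shapes with $r=m$ or $k=n$ already have $\lambda C\ge\hat q$.

For any other shape, put $\theta=r/m$, so that $t=1/(1-\theta)$ in (6). Then $r\int_0^ta(u)\,du=\lambda rNt-\theta\Psi(t)$. Adding $\lambda C(r,k)=\lambda rN+(1-\theta)\lambda mk$ to (6) cancels the terms in $k$ and $N$. With (9),

$$\begin{aligned}E^{\rm peel}(r,k)+\lambda C(r,k)&\ge(1-\theta)\bigl(\Phi(t)+\theta\Psi(t)\bigr)\\&=(1-\theta)^2\Phi(t)+\theta(1-\theta)\bigl(\Phi(t)+\Psi(t)\bigr)\\&\ge\hat q\,\Bigl(\frac{1-e^{-t}}{t^2}+1-\frac1t\Bigr)\\&=\hat q\,\Bigl(1-\int_0^1(1-u)e^{-tu}\,du\Bigr).\end{aligned}$$

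The integral decreases in $t$ and equals $1/e$ at $t=1$. Since $t\ge1$, the bound is at least $\gamma\hat q$. ∎

## G Proof of Theorem 7

### G.1 Two published results

A *unique game* consists of a bipartite graph with left side $U$, a label set $\Omega$, and a permutation $\pi_\xi$ of $\Omega$ for each edge $\xi=(u,v)$. A labelling $\omega(\cdot)$ satisfies $\xi$ if $\pi_\xi(\omega(u))=\omega(v)$.

**Strong form of the conjecture [13, Section 3].** The Unique Games Conjecture implies the following. For each $\zeta>0$ there is a finite $\Omega$ such that, for games with all left degrees equal, it is NP-hard to distinguish these cases.

- *Yes:* some labelling satisfies every edge at each of at least $(1-\zeta)|U|$ left vertices.
- *No:* every labelling satisfies at most a share $\zeta$ of the edges.

Let $\mu_p$ be the law of a subset $A\subseteq\Omega$ that contains each label independently with probability $p$. Write $\mu_p(f)$ for the mean of a function $f$, and put $\partial_\omega f(A)=f(A\cup\{\omega\})-f(A\setminus\{\omega\})$.

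**Talagrand's inequality [17, Theorem 1.5].** There is an absolute constant $\kappa$ such that, for all $0<p<1$ and all real $f$, with norms taken under $\mu_p$,

$$\operatorname{Var}_p(f)\le\kappa\sum_\omega\frac{\|\partial_\omega f\|_2^2}{1+\log(\|\partial_\omega f\|_2/\|\partial_\omega f\|_1)}.$$

Terms with $\partial_\omega f=0$ are omitted. The original uses centred differences. Rewriting it as above leaves a factor $p(1-p)\log\frac2{p(1-p)}$, which is bounded and absorbed in $\kappa$.

Now let $f$ be monotone with values in $[0,1]$, and put $I^p_\omega(f)=\mu_p(\partial_\omega f)$. Then

$$\frac{d}{dp}\mu_p(f)=\sum_\omega I^p_\omega,\qquad p(1-p)\sum_\omega(I^p_\omega)^2\le\frac14,\qquad \operatorname{Var}_p(f)\le\kappa\sum_\omega\frac{I^p_\omega}{1+\frac12\log(1/I^p_\omega)}.\tag{10}$$

The first is Russo's formula. The second is Bessel's inequality for the normalised coordinate functions. The third follows from Talagrand's inequality, since $\|\partial_\omega f\|_1=I^p_\omega$, $\|\partial_\omega f\|_2^2\le I^p_\omega$, and $b\mapsto b^2/(1+\log(b/I))$ increases for $b\ge I$.

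### G.2 Constants

Choose $\delta\le1/8$ with $1/\delta$ an integer and $(\gamma+2\delta)/(1-4\delta)\le\gamma+\varepsilon$. Choose an integer $L\ge\max\{3,2/\varepsilon\}$ so that, with $l_0=\lceil L/e\rceil\ge2$,

$$1+\frac1L-\frac{l_0}L\sum_{l=l_0+1}^L\frac1l\le\gamma+\delta.\tag{11}$$

This is possible because the left side tends to $\gamma$. Put $\eta=\exp(-4\kappa L/\delta^3)$, and choose $0<\zeta<\delta\eta^3/(64L^2)$. This fixes $\Omega$.

The *levels* are $l=l_0,\dots,L$. Put

$$d=L!\,L^{|\Omega|-1},\qquad D_l=dL/l,\qquad D_{L+1}=0,\qquad d_l=D_l-D_{l+1},\qquad D=D_{l_0}=\sum_ld_l.$$

### G.3 The gadget

Level $l$ has a set $J_l$ of $D_l$ *items*. Each item has a *type* $A\subseteq\Omega$. The number of items of type $A$ is the integer

$$D_l\,\mu_{l/L}(A)=L!\,l^{|A|-1}(L-l)^{|\Omega|-|A|}.\tag{12}$$

Let $J_l(\omega)$ be the items of level $l$ whose type contains $\omega$. There are $D_l\cdot l/L=d$ of them. Let $J$ be the disjoint union of the sets $J_l$.

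**Lemma 9 (Shared subspace).** *There is a constant integer $c_0\ge1$ such that, for each integer $M\ge1$, one can compute vectors $b_j\in\mathbb Z^J$ for $j\in J$, in time polynomial in $\log M$, with the following properties.*

1. *If $j\in J_l$, the restriction of $b_j$ to the coordinates $J_l$ is $M$ times the unit vector at $j$.*
2. *For each $\omega$ there is a $d$-dimensional subspace $V_\omega$ within distance $c_0/M$ of every $b_j$ whose type contains $\omega$.*

*Proof.* Fix $\omega$. Consider the $d$ pairs made of a tag in $[L!]$ and a map $\phi:\Omega\to[L]$ with $\phi(\omega)=1$. For $A\ni\omega$, the number of pairs with $\{\phi\le l\}=A$ is exactly (12). So we can identify the pairs with $J_l(\omega)$ in such a way that each pair has type $\{\phi\le l\}$. These sets grow with $l$. We obtain a bijection $J_l(\omega)\to J_{l+1}(\omega)$ that maps each item to one whose type contains its own.

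For $l<L$, let $P_l$ be a $J_l\times J_{l+1}$ matrix. Its entry $(j,j')$ is a separate indeterminate if the type of $j$ is contained in that of $j'$, and zero otherwise. By the bijection, the minor on $J_l(\omega)\times J_{l+1}(\omega)$ is a non-zero polynomial for each $\omega$. Fix integer values at which none of these finitely many minors vanishes. The values depend only on $L$ and $\Omega$.

Rows of $P_l$ in $J_l(\omega)$ are supported on $J_{l+1}(\omega)$. So right multiplication by $P_l$ restricts to an isomorphism $\mathbb R^{J_l(\omega)}\to\mathbb R^{J_{l+1}(\omega)}$. Define

$$V_\omega=\bigl\{(v_{l_0},\dots,v_L):\ v_l\in\mathbb R^{J_l(\omega)},\ \ v_{l+1}=M^2v_lP_l\text{ for }l<L\bigr\}.$$

It has dimension $d$. For $j\in J_l$ with unit vector $\mathbf 1_j$, define

$$b_j=\bigl(0,\dots,0,\ M\mathbf 1_j,\ M^3\mathbf 1_jP_l,\ M^5\mathbf 1_jP_lP_{l+1},\ \dots\bigr),$$

where the first non-zero block is at level $l$. Item 1 is immediate.

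If $j\in J_l(\omega)$, the inverse isomorphisms fill in the blocks below level $l$ to give a vector of $V_\omega$. The block filled in at level $l'<l$ is $M^{1-2(l-l')}$ times a vector that does not depend on $M$. This power is at most $1/M$, which gives item 2. ∎

### G.4 The matrix

Let the game have left degree $\Delta$ and $g=\Delta|U|$ edges. For each edge $(u,v)$, create one copy of the gadget on its own columns, and say that it is *attached to $v$*. This uses $m_0=g|J|\ge gD$ columns. Put

$$m=m_0/\delta,\qquad \Lambda=L^{|\Omega|+1}2^{|\Omega|}m,\qquad n=(\Lambda-1)m,\qquad\text{so that }N=\Lambda m.$$

A *group* is a triple $(u,l,A)$ with $u\in U$, $l$ a level and $A\subseteq\Omega$. Its *bundle* is a set of gadget vectors. For every edge $\xi=(u,v)$ and every copy attached to $v$, the bundle contains the vectors of that copy whose item has level $l$ and type containing $\pi_\xi(A)$.

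List the bundle as $b^{(1)},\dots,b^{(h)}$, where $h\le m_0$. The group contributes the rows

$$\sum_{i=1}^h t^{\,i-1}b^{(i)},\qquad t=1,\dots,\Lambda\Delta\,d_l\,\mu_{(l-1)/L}(A).$$

The upper limit is an integer because $L^{|\Omega|}$ divides $\Lambda$. In total there are $n_0=\Lambda gD\le\delta N\le n$ rows. Pad with zero rows and columns to size $n\times m$. Finally set

$$Z=m_0!\,n_0^{m_0^2},\qquad M=2^{nm}c_0\,m_0\,n_0\,Z,\qquad c=(1-4\delta)NgD.$$

The matrix has polynomial size and its entries have polynomial bit length. Also $N/\varepsilon\le c<NgD\le\delta Nm\le nm$.

### G.5 Yes instances

Call $u$ *good* if the labelling satisfies all its edges. Leave unstored the groups $(u,l,A)$ with $u$ good and $\omega(u)\in A$, together with the zero rows. Store the rest. Take the direct sum of the subspaces $V_{\omega(v)}$, one for each copy attached to $v$. It has dimension $r=gd$.

In an unstored group, a bundle vector from a copy attached to $v$ has type containing $\pi_\xi(\omega(u))=\omega(v)$. By Lemma 9, each unstored row is within $m_0n_0^{m_0}c_0/M$ of the subspace. So the error is at most $2^{-nm}$.

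The number of stored rows satisfies

$$\frac k{\Lambda g}\le\zeta D+\sum_ld_l\Bigl(1-\frac{l-1}L\Bigr)=\zeta D+D+\frac DL-d-d\sum_{l=l_0+1}^L\frac1l.$$

Here we used $d_l\,l/L=d/(l+1)$ for $l<L$, and $d_L=d$. Since $d=Dl_0/L$ and $\zeta\le\delta$, inequality (11) gives

$$C(r,k)\le N(r+k/\Lambda)\le(\gamma+2\delta)NgD\le(\gamma+\varepsilon)c.$$

### G.6 No instances

Take any description $(r,K)$ of cost at most $c$, with unstored set $B$. We show that its error is at least $2^{nm}$. Since $c<\delta Nm\le nm$, we have $k<n$ and $k\le\delta N$. Hence

$$C(r,k)\ge(1-\delta)N\,(r+k/\Lambda).\tag{13}$$

**Unstored rows force rank.** Call a group *kept* if at least $m_0$ of its rows are unstored. Call a gadget vector *recovered* if it lies in the bundle of a kept group.

A recovered vector is a linear combination of at most $m_0$ unstored rows, found by inverting an integer Vandermonde matrix. By Cramer's rule the coefficients have absolute value at most $Z$.

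In each copy, select the recovered vectors of one level that has the most of them. Let $G$ be the matrix of all selected vectors, and let $\nu\le m_0$ be their number. By item 1 of Lemma 9, $G$ contains $MI_\nu$ as a submatrix. Also $G=YW_B$ for a matrix $Y$ with $\|Y\|_F\le m_0Z$. So if $r<\nu$, then

$$E(r,K)\ge\sigma_\nu(W_B)^2\ge\bigl(M/(m_0Z)\bigr)^2\ge2^{nm}.$$

It remains to show that $r<\nu$.

**Counting.** Let $\mathcal A_{u,l}$ be the family of sets $A$ for which $(u,l,A)$ is kept. Define $f_{v,l}(A')=1$ if $A'\supseteq\pi_\xi(A)$ for some edge $\xi=(u,v)$ and some $A\in\mathcal A_{u,l}$, and $f_{v,l}(A')=0$ otherwise. Put

$$\bar f_{u,l}(A)=\frac1\Delta\sum_{\xi=(u,v)}f_{v,l}(\pi_\xi(A)).$$

These functions are monotone, and $\bar f_{u,l}=1$ on $\mathcal A_{u,l}$.

A copy attached to $v$ has exactly $D_l\,\mu_{l/L}(f_{v,l})$ recovered vectors at level $l$. There is one copy per edge, and an average of maxima is at least the maximum of the averages. So

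$$\nu\ge\Delta\sum_u\max_lD_l\,\mu_{l/L}(\bar f_{u,l}).\tag{14}$$

A group that is not kept has fewer than $m_0$ unstored rows. There are at most $gL2^{|\Omega|}$ groups, and $L2^{|\Omega|}m_0\le\delta\Lambda$. So

$$\frac k\Lambda\ge\Delta\sum_u\sum_ld_l\bigl(1-\mu_{(l-1)/L}(\mathcal A_{u,l})\bigr)-\delta g.\tag{15}$$

Call $u$ *mixed* if some level $l$ has both $\mu_{(l-1)/L}(\mathcal A_{u,l})\ge\delta$ and $\mu_{l/L}(\bar f_{u,l})\le1-\delta$.

**At most a share $\delta$ of $U$ is mixed.** Let $u$ be mixed at level $l$, and let $p\in((l-1)/L,\,l/L)$. By monotonicity, under $\mu_p$ the function $\bar f_{u,l}$ equals $1$ with probability at least $\delta$ and has mean at most $1-\delta$. Its variance is therefore at least $\delta^3$.

By the first part of (10), $\sum_\omega I^p_\omega(\bar f_{u,l})$ integrates over $p$ to at most $1$. So it is at most $2L$ on a subset of this interval of measure at least $1/(2L)$. After discarding $p>1-1/(4L)$, measure at least $1/(4L)$ remains, and on it $p(1-p)\ge1/(8L)$. At each remaining $p$, some label has $I^p_\omega(\bar f_{u,l})\ge\eta$. Otherwise the third part of (10) would give a variance below $4\kappa L/\log(1/\eta)=\delta^3$.

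Suppose more than a share $\delta$ of $U$ is mixed. Average over $p\in(0,1)$, with $l=\lceil Lp\rceil$. We obtain one $p$ with $p(1-p)\ge1/(8L)$ at which at least a share $\delta/(4L)$ of the vertices $u$ have a label $\omega(u)$ with $I^p_{\omega(u)}(\bar f_{u,l})\ge\eta$. Assign these labels.

By linearity, $I^p_{\omega(u)}(\bar f_{u,l})$ is the mean of $I^p_{\pi_\xi(\omega(u))}(f_{v,l})$ over the edges $\xi=(u,v)$ at $u$. Each term is at most $1$. So for each such $u$, at least a share $\eta/2$ of its edges have $I^p_{\pi_\xi(\omega(u))}(f_{v,l})\ge\eta/2$.

By the second part of (10), each $v$ has at most $8L/\eta^2$ labels with $I^p_\omega(f_{v,l})\ge\eta/2$. Give $v$ a uniformly random one of them, and label all remaining vertices arbitrarily. The expected share of satisfied edges is at least

$$\frac\delta{4L}\cdot\frac\eta2\cdot\frac{\eta^2}{8L}>\zeta.$$

This is impossible in a No instance.

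**Conclusion.** Let $u$ be a vertex that is not mixed. Let $l^*$ be the least level with $\mu_{l/L}(\bar f_{u,l})>1-\delta$, or $L+1$ if there is none. Every level $l<l^*$ has $\mu_{(l-1)/L}(\mathcal A_{u,l})<\delta$. So the contributions of $u$ to (14) and (15) add up to at least

$$(1-\delta)\Delta\Bigl(D_{l^*}+\sum_{l<l^*}d_l\Bigr)=(1-\delta)\Delta D.$$

Summing over these vertices gives

$$\nu+k/\Lambda\ge(1-\delta)^2gD-\delta g\ge(1-3\delta)gD.$$

If $r\ge\nu$, then (13) gives $C(r,k)\ge(1-\delta)(1-3\delta)NgD>c$, a contradiction. Hence $r<\nu$, and $F(c)\ge2^{nm}$. ∎

## H Proof of Corollary 8

Since $\beta\gamma<1$, we can choose $\varepsilon$ with $\beta(\gamma+2\varepsilon)<1$. Apply Theorem 7 and set $\lambda=1$.

In a Yes instance, $\min Q\le(\gamma+\varepsilon)c+1\le(\gamma+2\varepsilon)c<c/\beta$. In a No instance, every description has cost above $c$ or error at least $2^{nm}\ge c$, so $\min Q\ge c$. An algorithm for item 1 or item 2 would separate the two cases.

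For item 3, run the algorithm with the additive term in (4) at most $1$, which needs only polynomially many bits of accuracy. Apply its guarantee at the limit $(\gamma+\varepsilon)c$. In a Yes instance, its list contains a description with error $O(1)$ and cost at most

$$\beta(\gamma+\varepsilon)c+N\le\beta(\gamma+2\varepsilon)c<c.$$

In a No instance, every description of that cost has error at least $2^{nm}$. This again separates the cases. ∎
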